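# 'Ideal transmission' of natural language: How long does a language last among ideal learners?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chater and Vitányi (2007) showed that an 'ideal learner', which predicts by Solomonoff's universal distribution, eventually speaks indistinguishably from its teachers. We ask what happens when the teachers are ideal learners too. Let each generation hear a uniformly random number of symbols, between $n$ and $2n$, from the generation before. We prove that the chain forgets its founding language in $\Theta(2^{K(\lfloor\log n\rfloor)})$ generations, where $K$ is prefix complexity. This holds for every $n$ and every universal machine, and for almost all $n$ it amounts to $(\log n)^{1+o(1)}$ generations. A different prior is no remedy. For *any* learner meeting Solomonoff's information bound up to a constant factor, every computable stationary language is transmitted faithfully for $(\log n)^{1+o(1)}$ generations, again for almost all $n$. If corpora grow on a computable schedule, ideal learners can preserve such a language forever exactly when the corpus size keeps doubling within a bounded number of generations. Finally, the chain does not converge to its prior. Its equilibrium is asymptotically a stationary process, whereas the universal distribution is not.

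*Keywords:* Learnability; Language change; Iterated learning; Kolmogorov complexity; Solomonoff induction; Mixing time

## 1. Introduction

Children learn their language from people who once learned it in the same way. An account of acquisition is therefore also an account of transmission, and an error that is negligible in one childhood may matter after many. If learning is as good as it can be, how long does a language last?

Chater and Vitányi (2007) supply a learner for which this question is precise. Their ideal learner assumes only that its input comes from a computable process, and it favors simple explanations of that input. They bound its overgeneralizations and undergeneralizations using Solomonoff's (1978) Prediction Theorem. They also let it speak, by continuing what it has heard according to its own predictions, and show that it blends in with its community in the limit. They remark in passing that a learner goes on to generate the corpus for its successors. To our knowledge, the process that this remark defines has not been analysed.

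One might expect it to be very stable. A Bayesian learner choosing among finitely many languages misidentifies its teacher with probability exponentially small in the corpus size $n$, so that a language lasts for exponentially many generations (Chazelle & Wang, 2016). We shall see that among ideal learners it lasts for about $\log n$ generations. Roughly, a learner prepared for every computable regularity must allow that the rules will change after about $2^k$ symbols. Having heard about $2^k$ symbols is no evidence against this hypothesis, and stating it costs only a description of $k$. A listener who entertains it is soon corrected. A speaker who acts on it makes it true.

The results are asymptotic, their constants depend on the universal machine, and the learner is uncomputable. They do not estimate the rate at which human languages change. They show what follows, over generations, from the guarantees that make a learner ideal.

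*Ideal language transmission by simplicity* sets out the model. *The forgetting theorem and ideal language transmission* proves the main result, which determines up to a constant factor how long a founding corpus can influence its descendants. *The faithful transmission of a language* extends the logarithmic law to all learners with Solomonoff's guarantee, and finds the growth of corpora needed to escape it. *The language spoken in equilibrium* examines what replaces the founding language. Lastly, *Convergence to the prior reconsidered* relates these results to earlier work.

## 2. Ideal language transmission by simplicity

The model has four parts: (1) the founding languages; (2) the learning method; (3) the chain of speakers; and (4) measures of transmission.

### 2.1. The class of founding languages

Speech is coded in binary. A *language* is a computable probability measure $\mu$ on infinite binary sequences, and $\mu(x)$ is the probability of beginning with the string $x$. For a measurable set $E$ of sequences, $xE$ consists of its members prefixed by $x$, and $\mu(E\mid x)=\mu(xE)/\mu(x)$. A measure is *stationary* if deleting the first symbol leaves it unchanged. We assume stationarity when discussing faithful transmission, since otherwise even perfect speakers would give different generations different input. The main theorem allows arbitrary founding corpora.

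Logarithms are to base 2. For probability measures $\rho$ and $\zeta$, the Kullback–Leibler divergence is

$$D(\rho\|\zeta)=\sum_{j\ge1}D_j(\rho\|\zeta),\tag{1}$$

where $D_j\ge0$ is the $\rho$-expected divergence between their predictions of symbol $j$. *Distance* means total variation distance. By Pinsker's inequality it is at most $\sqrt D$.

### 2.2. The learning method: speaking by simplicity

Fix a universal monotone machine $U$. Thus for each monotone machine $M$ there is a string $p$ with $U(p\omega)=M(\omega)$ for all inputs $\omega$. Let $\lambda(x)>0$ be the probability that the output of $U$, on fair coin flips, begins with $x$. Write $m(a)=2^{-K(a)}$. Throughout, $c$ and $C$ denote positive constants. They may depend on $U$ and on the fixed languages and learners under discussion, but not on corpus sizes or corpora.

We use three standard facts (Li & Vitányi, 1997). Here *enumerable* means computably approximable from below. A *semimeasure* $\sigma\ge0$ has value at most 1 on the empty string and satisfies $\sigma(x)\ge\sigma(x0)+\sigma(x1)$.

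1. We have $\sum_a m(a)\le1$ and $K(a)\le\log a+2\log\log a+O(1)$. A computable map increases $K$ by at most a constant.
2. (*Coding.*) If $p\ge0$ is enumerable and $\sum_a p(a)<\infty$, then $p(a)\le Cm(a)$.
3. (*Domination.*) If $\sigma_a$ are uniformly enumerable semimeasures, then $\lambda\ge c\,m(a)\sigma_a$.

Since $U$ may fall silent, a speaker needs a normalization. Let $\xi$ be the distribution of the output of $U$, conditional on its being infinite. After hearing $x$, the ideal learner speaks according to $\xi(\cdot\mid x)$. Infinite output has positive probability, so

$$\xi(x)\le C\lambda(x).\tag{2}$$

If $M_a$ is an effective family of monotone machines, one machine can read a self-delimiting program for $a$ and then run $M_a$. Hence

$$\xi(E)\ge c\,m(a)\Pr[M_a\text{ outputs an infinite sequence in }E].\tag{3}$$

In particular $\xi\ge c\,2^{-K(\rho)}\rho$ for every language $\rho$.

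Call a probability measure $\zeta$ an *adequate learner* if, for some constant $B$,

$$D(\rho\|\zeta)\le B\,(K(\rho)+1)\quad\text{for every language }\rho.\tag{4}$$

Up to the constant, this is the bound from which Chater and Vitányi derive their results on prediction and grammaticality (their Eq. (10)). The learner $\xi$ is adequate. So are Solomonoff's symbol-by-symbol normalization of $\lambda$ and the normalized mixture of all languages with weights $2^{-K(\rho)}$.

### 2.3. The chain of speakers

A founder supplies a corpus $X_0$. For $g\ge1$, speaker $g$ hears $X_{g-1}$ and produces an infinite stream

$$Y_g\sim\xi(\cdot\mid X_{g-1}).$$

The next speaker hears $X_g$, the first $L_g$ symbols of $Y_g$. Unless stated otherwise, each $L_g$ is uniform on $\{n,\dots,2n-1\}$, independently of $Y_g$ and of the past. The length $L_0$ of $X_0$ lies in the same range. The corpora then form a finite Markov chain with positive transition probabilities. Replacing $\xi$ by $\zeta$ gives the chain for any adequate learner.

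We use the notation

$$k=\lfloor\log n\rfloor,\qquad q=2^{k-2},\qquad T=32q.$$

Corpus lengths lie in $[4q,16q)$. For such a length $L$, let $t(L)$ be the least multiple of $q$ that is at least $L$. Then $t(L)=jq$ with $4\le j\le16$. In proofs we take $n$ to be sufficiently large.

### 2.4. Measuring transmission performance

The *forgetting time* $\tau(n)$ is the least $g$ such that, for any two founding corpora, the resulting distributions of $X_g$ are within distance $1/2$.

Our second measure concerns a particular stationary language $\mu$. Let $X_0$ be the first $L_0$ symbols of a sample from $\mu$, with $L_0$ distributed like the other lengths. In the *faithful chain*, every speaker knows $\mu$ and uses $\mu(\cdot\mid x)$. By stationarity, each of its corpora is distributed according to $\mu$. The *lifetime* $G(n)$ of $\mu$ under a learner $\zeta$ is the least $g$ at which the distributions of the history $(X_0,\dots,X_g)$ in the faithful chain and in the $\zeta$-chain are at distance at least $1/2$.

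A statement holds for *almost all* $n$ if it holds whenever $\lfloor\log n\rfloor$ lies outside some set of density zero. Note that if $e_k\ge0$ is summable, then $\{k:ke_k>\varepsilon\}$ has density zero for every $\varepsilon>0$, because its reciprocals have a finite sum.

## 3. The forgetting theorem and ideal language transmission

**Forgetting Theorem.** *There are constants $c,C>0$, depending only on $U$, such that for all $n$,*

$$c\,2^{K(\lfloor\log n\rfloor)}\le\tau(n)\le C\,2^{K(\lfloor\log n\rfloor)}.\tag{5}$$

Thus $\tau(n)=O(\log n\,(\log\log n)^2)$ always, and $\tau(n)\ge\log n$ for almost all $n$. More data can make transmission much worse. If $n=2^{2^i}$, the founder is forgotten in $O(i\log^2 i)$ generations, although $\log n=2^i$.

### 3.1. The lower bound

Put
$$p(k)=\sum_{2^k\le t<2^{k+3}}\big(\lambda(0^t1)+\lambda(1^t0)\big).$$
The strings $0^t1$ and $1^t0$, for $t\ge1$, form a prefix-free set. So $p$ is enumerable with sum at most 3, and $p(k)\le Cm(k)$ by coding.

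If one corpus consists of zeros, then by (2) the next contains a 1 with probability at most $Cp(k)/\xi(\{0^\infty\})\le Cm(k)$. The same holds with 0 and 1 exchanged. After $g$ generations, the chains founded on $0^n$ and $1^n$ are therefore at distance at least $1-2Cg\,m(k)$. This proves the lower bound in (5).

### 3.2. Innovation

The upper bound starts from the fact that a speaker may change its language at any point that is easy to describe.

**Splicing lemma.** *Let $V_a$ be uniformly decidable prefix-free sets of strings, and let $\nu_{a,w}$, for $w\in V_a$, be uniformly computable probability measures. Then, for all $a$, all $w\in V_a$ and all measurable $E$,*

$$\xi(wE)\ge c\,m(a)\lambda(w)\nu_{a,w}(E),\qquad \xi(E\mid w)\ge c\,m(a)\nu_{a,w}(E).\tag{6}$$

This is a stopping-rule form of an argument of Chernov, Hutter and Schmidhuber (2007, Theorem 1). A proof is in Appendix A.

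Let $z_k$ be an infinite sequence computable from $k$. Apply the lemma to the strings of length $jq$, with $a=(k,j)$. For every corpus $x$ we obtain

$$\xi\big(\{yz_k:|y|=t(|x|)-|x|\}\mid x\big)\ge c\,m(k).\tag{7}$$

With probability at least $c\,m(k)$, then, a speaker switches to $z_k$ after fewer than $q$ symbols.

This does not yet erase the founder. The next corpus still opens with $y$, and $y$ might teach its hearer that interruptions are temporary and that the old language will resume.

One response is to pay for a second innovation. Take $z_k=0^\infty$. If $Y_1=y0^\infty$ with $|y|<q$, then $X_1=w0^i$ with $|w|=4q$, and (6) gives $\xi(\{0^\infty\}\mid X_1)\ge\xi(\{0^\infty\}\mid w)\ge c\,m(k)$. Consequently, for any corpus lengths in $[n,2n)$, random or not,

$$\Pr[Y_2=0^\infty\mid X_0]\ge c\,m(k)^2.\tag{8}$$

This gives only the square of the bound in (5). The substance of the theorem is that one payment suffices, however well the founding corpus is designed to repair itself.

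### 3.3. The upper bound

**Replacement lemma.** *Let $\nu$ be a stationary language and let $\nu(E)=1$. For all large $n$ and every founding corpus,*

$$\Pr[Y_4\in E\mid X_0]\ge c\,m(k).\tag{9}$$

The theorem follows by taking $\nu$ concentrated on $0^\infty$. Any two chains can then be coupled to meet within four generations with probability at least $c\,m(k)$, so their distance after $g$ generations is at most $(1-c\,m(k))^{\lfloor g/4\rfloor}$. The lemma also shows that there is nothing special about zeros. Every stationary language invades at a rate of at least this order.

The proof has four steps, one for each speaker. The first speaker starts to recite the number $k$. The second carries on long enough to put $k$ at the very beginning of a corpus. The third is thereby told $k$, and can innovate at constant cost. It does so in a way that the fourth can recognize without knowing $k$.

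Say that a string has *label* $k$ if its first two zeros are separated by exactly $k$ ones, where $k\ge2$. A string has at most one label, and its extensions inherit that label. Hence, for each $j$, the set

$$S_j=\{w:\ w\text{ has some label }k\text{ and }|w|=j2^{k-2}\}$$

is decidable and prefix-free.

A *long run* of a string is a maximal block of zeros that is longer than the part of the string preceding it. Let $R(y)$ be the number of long runs of $y$. Extending $y$ cannot decrease $R(y)$.

*Step 1: With probability at least $c\,m(k)$, we have $Y_1=y(01^k)^\infty$ for some $y$ with $|y|<q$.*

This is (7).

*Step 2: Given such a $Y_1$, the first $h=2k+2$ symbols of $Y_2$ have label $k$ with probability at least $1/2$.*

Any $h$ consecutive symbols of $(01^k)^\infty$ have label $k$. It therefore suffices that speaker 2 follow $Y_1$ for $h$ symbols beyond those it has heard.

Let $f(i)$ be the $\xi$-probability of the first $i$ symbols of $Y_1$. Apply (6) to the strings of length $|y|$, with $a=(|y|,k)$. As $K(a)\le\log n+O(\log\log n)$, we have
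$$n^{-2}f(|y|)\le f(i)\le f(|y|)\qquad(i\ge|y|).$$
By the inequality of arithmetic and geometric means, the required probability is at least

$$\frac1n\sum_{L=n}^{2n-1}\frac{f(L+h)}{f(L)}\ \ge\ \left(\prod_{i=0}^{h-1}\frac{f(2n+i)}{f(n+i)}\right)^{1/n}\ \ge\ n^{-2h/n}\ \ge\ \frac12.$$

*Step 3: There is a constant $r$ such that, given any such $Y_2$, the distribution of $Y_3$ is at least $c$ times a mixture of distributions of the form $y0^q1Z$, where $|y|<q$, $R(y)<r$ and $Z\sim\nu$.*

Apart from its label, we know nothing about $Y_2$. We therefore need a result that holds along every sequence. The following is proved in Appendix B.

**Counting lemma.** *There is a constant $r$ such that, for every $k\ge2$ and every string $W$ of length $T=2^{k+3}$ with label $k$, at most $T/16$ labelled prefixes $x$ of $W$ satisfy*

$$\sum_{z:\ |xz|=T,\ R(z)\ge r}\xi(z\mid x)>\frac12.\tag{10}$$

Apply it to the first $T$ symbols of $Y_2$. All $n$ possible values of $X_2$ are labelled, and $T/16\le n/2$. So with probability at least $1/2$, the corpus $x=X_2$ does not satisfy (10).

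Let $y$ be the first $t(|x|)-|x|$ symbols of $Y_3$. It follows that $R(y)<r$ with overall probability at least $1/4$. Moreover $xy\in S_j$ for some $j$ with $4\le j\le16$. Apply (6) with $a=j$, and with the distribution of $0^q1Z$ as continuation. The number $q$ can be computed from the label of $xy$, so it need not be included in $a$. Thus $\xi(\cdot\mid xy)$ is at least a constant times this distribution, which proves Step 3.

*Step 4: If $Y_3=y0^q1Z$ as in Step 3, then $Y_4\in E$ with probability at least a constant.*

Put $u=y0^q1$, so that $|u|\le2q<n$. The last run of zeros in $u$ is long, and $R(u)\le R(y)+1\le r$.

Let $V_i$ consist of the strings whose last symbol is the 1 immediately following their $i$th long run. These sets are uniformly decidable and prefix-free, and $u\in V_i$ for some $i\le r$. By (6), $\xi(\cdot\mid u)\ge\kappa\nu$ for a constant $\kappa>0$.

Fix $L_3$. Speaker 4 hears $uz$, where $z$ consists of the first $L_3-|u|$ symbols of $Z$. Stationarity and $\nu(E)=1$ give $\nu(zE)=\nu(z)$. So the probability that $Y_4\in E$ is

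$$\sum_z\nu(z)\frac{\xi(zE\mid u)}{\xi(z\mid u)}\ \ge\ \kappa\sum_z\frac{\nu(z)^2}{\xi(z\mid u)}\ \ge\ \kappa,$$

by the Cauchy–Schwarz inequality.

Multiplying the bounds from Steps 1–4 proves (9), and with it the Forgetting Theorem. □

## 4. The faithful transmission of a language

Could a different learner, or a more generous supply of data, preserve a language better? We take these possibilities in turn.

### 4.1. Changing the learner

The innovations above come from hypotheses that a designer might prefer to leave out. The next theorem shows that a learner cannot discount them much further without losing the guarantee (4).

**Lifetime Theorem.** *Let $\zeta$ be any adequate learner and $\mu$ any stationary language. For almost all $n$,*

$$\log n\ \le\ G(n)\ \le\ C\,4^{\sqrt{\log\log n}}\,\log n.\tag{11}$$

*For $\zeta=\xi$, moreover, $G(n)\le C\,2^{K(\lfloor\log n\rfloor)}$ for all large $n$. Both statements also hold if every corpus has length exactly $n$.*

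**Proof.** The proof has three parts. The first gives the lower bound. By the chain rule, the divergence of the faithful history from the $\zeta$-history is

$$\sum_{i=0}^{g-1}\mathbb E\sum_{j=L_i+1}^{L_i+L_{i+1}}D_j(\mu\|\zeta).\tag{12}$$

This is at most $ge_k$, where $e_k=\sum_{2^k<j\le2^{k+3}}D_j(\mu\|\zeta)$. Since $\sum_ke_k\le3D(\mu\|\zeta)<\infty$, we have $(k+1)e_k<1/4$ outside a set of $k$ of density zero. Pinsker's inequality then gives $G(n)>k+1>\log n$.

The second part shows that frequent innovation is detectable. Compute from $k$ a word $u_k$ of length $k+1$ with $\mu(u_k)<2^{-k}$. Such a word exists because there are $2^{k+1}$ candidates. Call a corpus *marked* if $u_k$ occurs within its last $2k+1$ symbols. A faithful corpus is marked with probability at most $(k+1)2^{-k}$. A corpus taken from a stream $yu_k^\infty$ with $|y|<q$ is always marked.

For $0<p<1$, call a corpus $x$ *volatile* if
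$$\zeta\big(\{yu_k^\infty:|y|=t(|x|)-|x|\}\mid x\big)\ge p.$$
Suppose that, at each length in $[n,2n)$, the volatile corpora have $\mu$-probability at least $15/16$. Put $g=\lceil4/p\rceil$, and suppose also that $g(k+1)2^{-k}\le1/8$. We claim that $G(n)\le g$.

Let $H$ be the event that none of $X_1,\dots,X_g$ is marked, while at least half of $X_0,\dots,X_{g-1}$ are volatile. In the faithful chain, Markov's inequality and a union bound give $\Pr[H]\ge3/4$. In the $\zeta$-chain, each volatile corpus is followed by a marked one with conditional probability at least $p$. Hence $\Pr[H]\le(1-p)^{g/2}\le e^{-2}<1/4$. This proves the claim.

For $\zeta=\xi$, (7) makes every corpus volatile with $p=c\,m(k)\ge c/k^2$. This proves the assertion about $\xi$.

The third part derives volatility from (4) alone. Let $\rho_{k,j}$ be the distribution of $wu_k^\infty$, where $w$ consists of $j2^{k-2}$ symbols drawn from $\mu$. For a large integer $d$, let $\rho$ be the average of the $N=13\cdot2^d$ measures $\rho_{k,j}$ with $2^d\le k<2^{d+1}$ and $4\le j\le16$. Then $\rho$ has finite support and $K(\rho)=O(\log d)$. By (4),

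$$\sum_\omega\rho(\{\omega\})\log\frac{\rho(\{\omega\})}{\zeta(\{\omega\})}=O(\log d).$$

The negative terms total at most $\log e$ in absolute value. Put $\theta=\sqrt d$, and call $\omega$ *neglected* if $\zeta(\{\omega\})<2^{-\theta}\rho(\{\omega\})$. By Markov's inequality, the neglected sequences have $\rho$-probability $O((\log d)/\sqrt d)$. So, for all but a fraction $O((\log d)/\sqrt d)$ of the $k$ in $[2^d,2^{d+1})$,

$$\rho_{k,j}(\text{neglected})\le1/64\qquad(4\le j\le16).$$

As $d$ varies, the exceptional $k$ form a set of density zero.

Fix any other $k$ and a corpus length $L$, and draw $x$ of length $L$ from $\mu$. Let $y$ range over strings of length $t(L)-L$. Except with probability $1/32$, the $y$ for which $xyu_k^\infty$ is not neglected have $\mu(\cdot\mid x)$-probability at least $1/2$. Except with probability $2^{-\theta}\le1/32$, we have $\zeta(x)\le2^\theta\mu(x)$. When both statements hold, summing over these $y$ gives

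$$\sum_y\frac{\zeta(\{xyu_k^\infty\})}{\zeta(x)}\ \ge\ \sum_y\frac{2^{-\theta}\mu(xy)/N}{2^\theta\mu(x)}\ \ge\ \frac1{2N4^\theta}.$$

The second part now applies with $p=1/(2N4^\theta)$. Since $N\le13k$ and $\theta\le\sqrt{\log k}$, this proves (11). □

### 4.2. Enlarging the corpus

Now return to the learner $\xi$, and let later generations hear more.

**Growth Theorem.** *Let $L_0\le L_1\le\cdots$ be a computable unbounded sequence of positive integers, and let $\mu$ be a stationary language. Let $F$ and $P$ be the distributions of the infinite history in the faithful chain and in the ideal chain.*

*(a) If there is a $d$ such that $L_{g+d}\ge2L_g$ for all $g$, then*
$$D(F\|P)\le(d+1)\sum_{j>L_0}D_j(\mu\|\xi)<\infty.\tag{13}$$

*(b) Otherwise $F$ and $P$ are mutually singular. Moreover, for any two founding corpora, the distance between the resulting distributions of $X_g$ tends to zero.*

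In case (a), any event that is certain under faithful transmission has probability at least $2^{-D(F\|P)}>0$ among ideal learners. One such event is that no corpus is ever ungrammatical, in the sense of having $\mu$-probability zero. For fixed $d$, the bound (13) tends to zero as $L_0$ grows. Case (b) covers polynomial growth, and also schedules as fast as $2^{g/\log g}$.

**Proof.** For (a), use (12). Suppose that $g$ is the first index with $L_g<j\le L_g+L_{g+1}$. Then $j\le2L_{g+1}\le L_{g+1+d}$. So each $D_j$ occurs at most $d+1$ times, and it does not occur if $j\le L_0$.

For (b), there are arbitrarily long stretches of generations over which the length does not double. Discarding the beginning of such a stretch, we can make it start as late, and at as large a length, as we wish. By search we can therefore compute disjoint stretches, the $i$th consisting of $2^i+1$ consecutive generations with lengths in $[n_i,2n_i)$, where $k_i=\lfloor\log n_i\rfloor\ge3i$. Since $k_i$ is computable from $i$, we have $m(k_i)\ge c/i^2$.

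By (8), the $i$th stretch multiplies the distance between any two chains by at most $(1-c/i^4)^{2^{i-1}}$. This tends to zero, and other generations cannot increase the distance.

Finally, consider the last $2^i$ corpora of the $i$th stretch, and mark them using $u_{k_i}$ as above. By (7), for large $i$ the $P$-probability that none is marked is at most $(1-c/i^2)^{2^i}$. The $F$-probability that some are marked is at most $2^i(3i+1)2^{-3i}$. Both bounds are summable. By the Borel–Cantelli lemma, the event that infinitely many stretches contain a marked corpus has $P$-probability 1 and $F$-probability 0. □

## 5. The language spoken in equilibrium

What is spoken once the founder has been forgotten? Return to lengths uniform on $\{n,\dots,2n-1\}$. Let $\Pi_n$ be the distribution of a speaker's stream $Y$ when the chain is in its unique equilibrium.

**Equilibrium Theorem.** *For $1\le h\le n$, the distributions under $\Pi_n$ of symbols $1,\dots,h$ and of symbols $2,\dots,h+1$ are within distance*

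$$C\sqrt{\frac{h\,K(k)\,2^{K(k)}}{n}}.\tag{14}$$

*Hence every weak limit point of $\Pi_n$ is stationary. For no universal machine is $\xi$ such a limit point.*

**Proof.** We first show that the equilibrium is easy to predict. Restrict all streams to their first $T$ symbols, write $\Pi=\Pi_n$, and let
$$Q(W,W')=\frac1n\sum_{L=n}^{2n-1}\xi(W'\mid W_1\cdots W_L)$$
be the transition matrix between streams.

Given $k$, a machine can choose $L<2^{k+2}$ uniformly, run $U$, and delete the first $L$ output symbols. Since $2^{k+2}\le4n$, (3) gives
$$\xi Q\le\Gamma\xi,\qquad\Gamma=C2^{K(k)}.$$
By (9), we can write $Q^4=\varepsilon\delta+(1-\varepsilon)Q'$. Here $\varepsilon=c\,m(k)\le1/2$, the matrix $\delta$ sends everything to $0^T$, and $Q'$ is a transition matrix. It follows that $\xi Q'\le2\Gamma^4\xi$.

Let $\Delta$ be the divergence $D(\Pi\|\xi)$ on $T$ symbols, which is finite. By the data-processing inequality,
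$$D(\Pi Q'\|\xi)\le D(\Pi Q'\|\xi Q')+\log(2\Gamma^4)\le\Delta+\log(2\Gamma^4).$$
Now $\Pi=\Pi Q^4$ and $\xi(0^T)\ge c$, so convexity gives
$$\Delta\le\varepsilon C+(1-\varepsilon)\big(\Delta+\log(2\Gamma^4)\big).$$
Therefore

$$\Delta\le C\,K(k)\,2^{K(k)}.\tag{15}$$

We next compare the speech of a teacher with that of its pupil. Draw $Y$ from $\Pi$, and draw $L$ uniformly from $\{n,\dots,2n-1\}$. Let $\alpha$ be the distribution of the $h+1$ symbols of $Y$ following position $L$. These lie within the first $3n\le T$ symbols. Let $\beta$ be the distribution of the first $h+1$ symbols spoken by a learner who has heard the first $L$ symbols of $Y$. Convexity and the chain rule give

$$D(\alpha\|\beta)\le\frac1n\sum_{L=n}^{2n-1}\ \sum_{j=L+1}^{L+h+1}D_j(\Pi\|\xi)\le\frac{(h+1)\Delta}{n}.$$

Under $\alpha$, the distributions of the first $h$ and the last $h$ symbols are within $1/n$, since they are averages of $n$ terms with $n-1$ terms in common. Under $\beta$ they are consequently within $1/n+2\sqrt{(h+1)\Delta/n}$. But in equilibrium $\beta$ is the distribution of the first $h+1$ symbols under $\Pi$. With (15), this proves (14), which tends to zero for each fixed $h$.

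Finally, under a stationary measure the events "the last 1 is at position $j$" are disjoint and equally probable, so each has probability zero. Since $\xi(\{10^\infty\})>0$, the measure $\xi$ is not stationary. □

Chater and Vitányi deliberately avoid assuming that language is stationary. The theorem shows that transmission among their learners makes it nearly so.

## 6. Convergence to the prior reconsidered

### 6.1. Continuing vs. starting afresh

Chains of learners are a standard model of language change (Kirby, 2001; Niyogi, 2006; Crutchfield & Whalen, 2012), and more recently of models trained on generated data (Shumailov et al., 2024). The central Bayesian result is due to Griffiths and Kalish (2007). If each learner samples a hypothesis from its posterior and generates a fresh corpus from it, the chain is a Gibbs sampler whose equilibrium is the prior.

Chater and Vitányi's speaker instead continues the corpus that it has heard. When hypotheses generate independent, identically distributed sentences, continuing and starting afresh are the same. For a universal hypothesis class they differ, and the Equilibrium Theorem shows that convergence to the prior fails. All our results concern speakers who continue.

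### 6.2. Restricted vs. universal hypothesis classes

Earlier rates concern restricted classes. Rafferty, Griffiths and Klein (2014) bound convergence times for several such classes. Reali and Griffiths (2010) identify the iterated learning of frequencies with Wright–Fisher drift.

The closest precedent for the Growth Theorem is Chazelle and Wang (2016), who proposed sustaining a language by lengthening the training sessions. They show that $O(\log g)$ examples in generation $g$ suffice for a finite class, and that $g^{1+\varepsilon}$ suffice for a Gaussian mean. For the ideal learner, exponential growth is necessary, and bounded doubling time is the exact criterion.

This bears on the poverty of the stimulus. Chater and Vitányi show that positive data suffice, in principle, for one learner with no language-specific constraints. The Lifetime Theorem shows that the inequality behind their result limits faithful transmission to about $\log n$ generations. A finite innate class permits exponentially many. Constraints that are unnecessary for acquisition can thus make a very large difference to stability.

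### 6.3. Relationship to prediction on arbitrary sequences

Solomonoff's theorem cannot simply be applied to each generation, because the speech of an ideal learner need not come from a computable source. Our tools come from work on prediction after arbitrary histories.

The splicing argument is that of Chernov et al. (2007). Hou (2026) combines it with rounding to block boundaries, as in (7), to bound the lengths of prompts. The counting lemma belongs to the study of selected bits (Lattimore, Hutter, & Gavane, 2011; Andreev & Kumok, 2014). Its underlying principle is that an enumerable weight can be large relative to $\lambda$ at only a limited number of prefixes of one sequence. Bauwens and Kuznetsov (2026, Lemma 3.2) establish this principle by a game argument. Appendix B proves directly the form needed here. These works concern a single predictor, and do not consider transmission between learners.

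## 7. Summary

An ideal speaker who has heard about $2^k$ symbols changes its language with probability at least of order $2^{-K(k)}$. When corpus lengths vary, no founding corpus can reduce the chance that a change takes hold by more than a constant factor. This determines the forgetting time, and it drives the community toward a stationary process. At almost all scales, every adequate learner must innovate nearly as often.

### 7.1. Open questions

The exact upper bound in (5) uses the randomness of the corpus lengths. If every corpus has length exactly $n$, Section 3.1 and (8) give only
$$c\,2^{K(k)}\le\tau(n)\le C\,2^{2K(k)}.$$
We have not closed this gap. Can a corpus tailored to the exact value of $n$ teach its hearers to repair it, and so last for about $\log^2n$ generations?

The counting lemma also uses (2). We have not proved (5) for Solomonoff's symbol-by-symbol normalization, although (11) applies to that learner. It would also be interesting to know how much is gained when each child hears several teachers.

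## 8. Conclusion

An ideal learner can acquire any computable language from positive data. A succession of ideal learners, each hearing about $n$ symbols, forgets its founder in $\Theta(2^{K(\lfloor\log n\rfloor)})$ generations. Learnability by an individual and stability in a community are therefore separate requirements on a theory of acquisition, and Solomonoff's guarantee of the first places a limit on the second.

## Appendix A. Proof of the splicing lemma

Let $M_a$ simulate $U$, releasing its output one symbol at a time. If the released string becomes some $w\in V_a$, the machine abandons the simulation and samples from $\nu_{a,w}$ using unread input bits. A computable probability measure can be sampled in this way, with infinite output almost surely.

Since $V_a$ is prefix-free, the switch occurs at $w$ with probability exactly $\lambda(w)$. So $M_a$ produces an infinite sequence in $wE$ with probability $\lambda(w)\nu_{a,w}(E)$, and (3) gives the first inequality in (6). Dividing by $\xi(w)$ and using (2) gives the second. □

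## Appendix B. Proof of the counting lemma

We first show that, in any string, few positions are followed by many long runs. If $|W|=T$, then

$$\sum_{L=0}^{T-1}R(W_{L+1}\cdots W_T)\le2T.\tag{B.1}$$

Long runs beginning at the first symbol of a suffix contribute at most $T$. Any other long run of a suffix is a maximal run of zeros of $W$. A run of length $\ell$ is counted in this way only when the suffix begins between 1 and $\ell-1$ places before it. The lengths of these runs sum to at most $T$, which proves (B.1).

We now transfer this from what occurs to what the learner expects. Write $T_k=2^{k+3}$. For $x$ with label $k$ and $|x|\le T_k$, put

$$A(x)=\sum_{|xz|=T_k}\lambda(xz),\qquad B_r(x)=\sum_{|xz|=T_k,\ R(z)\ge r}\lambda(xz).$$

These functions are enumerable, uniformly in $r\ge1$. By (B.1),

$$\sum_{x\text{ with label }k}B_r(x)\ \le\ \frac{2T_k}{r}\sum_{W\in S_{32}\text{ with label }k}\lambda(W).\tag{B.2}$$

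Apply the splicing lemma to the single set $S_{32}$, with $E$ the whole space. Together with (2), it gives
$$c\lambda(W)\le\xi(W)\le C\lambda(W)\qquad(W\in S_{32}),$$
with constants independent of $k$. Hence there is an integer $b$, independent of $k$ and $r$, such that (10) implies $A(x)<bB_r(x)$. Call a labelled string satisfying this last inequality *heavy*.

Let $\lambda_s$, for $s=0,1,\dots$, be computable nonnegative rational approximations increasing to $\lambda$. Define $A_s$ from $\lambda_s$ as $A$ is defined from $\lambda$. For $W\in S_{32}$ extending a labelled string $x$, put

$$\varphi_{r,x}(W)=\sup\{\lambda_s(W):A_s(x)<bB_r(x)\},$$

the supremum of the empty set being 0. This function has three properties.

1. It is enumerable, uniformly in $r$ and $x$. Indeed, whenever the strict inequality holds, enumerating $B_r(x)$ eventually verifies it.
2. We have $\sum_W\varphi_{r,x}(W)\le bB_r(x)$. The sum has finitely many terms, each nondecreasing in $s$, so it commutes with the supremum.
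3. If $x$ is heavy, every $s$ qualifies, and $\varphi_{r,x}(W)=\lambda(W)$.

For $W\in S_{32}$ with label $k$, define

$$\sigma_r(W)=\frac{r}{2bT_k}\sum_x\varphi_{r,x}(W),$$

summing over the labelled prefixes $x$ of $W$. By property 2 and (B.2), and since $S_{32}$ is prefix-free,
$$\sum_{W\in S_{32}}\sigma_r(W)\le\sum_{W\in S_{32}}\lambda(W)\le1.$$
Give an arbitrary string the total weight of its extensions in $S_{32}$. This extends $\sigma_r$ to a semimeasure, enumerable uniformly in $r$.

Suppose that $W$ has $J$ heavy prefixes. Domination and property 3 give

$$\lambda(W)\ \ge\ c\,m(r)\sigma_r(W)\ \ge\ c\,m(r)\frac{rJ}{2bT_k}\lambda(W).$$

As $\lambda(W)>0$, we obtain $J\le CT_k/(r\,m(r))$, with $C$ independent of $r$, $k$ and $W$. For $r=2^i$ we have $r\,m(r)\ge c2^i/i^2$. A sufficiently large fixed $i$ therefore gives $J\le T_k/16$. □

## References

Andreev, M., & Kumok, A. (2014). The sum $2^{KM(x)-K(x)}$ over all prefixes $x$ of some binary sequence can be infinite. arXiv:1401.1467.

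Bauwens, B., & Kuznetsov, G. (2026). Solomonoff induction of selected bits and online classification. arXiv:2610.18632.

Chater, N., & Vitányi, P. (2007). 'Ideal learning' of natural language: Positive results about learning from positive evidence. *Journal of Mathematical Psychology*, *51*, 135–163.

Chazelle, B., & Wang, C. (2016). Self-sustaining iterated learning. arXiv:1609.03960.

Chernov, A., Hutter, M., & Schmidhuber, J. (2007). Algorithmic complexity bounds on future prediction errors. *Information and Computation*, *205*, 242–261.

Crutchfield, J. P., & Whalen, S. (2012). Structural drift: The population dynamics of sequential learning. *PLoS Computational Biology*, *8*, e1002510.

Griffiths, T. L., & Kalish, M. L. (2007). Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, *31*, 441–480.

Hou, F. (2026). Prompt length and computability in Solomonoff prediction over a finite horizon. arXiv:2612.26171.

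Kirby, S. (2001). Spontaneous evolution of linguistic structure: An iterated learning model of the emergence of regularity and irregularity. *IEEE Transactions on Evolutionary Computation*, *5*, 102–110.

Lattimore, T., Hutter, M., & Gavane, V. (2011). Universal prediction of selected bits. arXiv:1107.5531.

Li, M., & Vitányi, P. (1997). *An introduction to Kolmogorov complexity and its applications* (2nd ed.). New York: Springer.

Niyogi, P. (2006). *The computational nature of language learning and evolution*. Cambridge, MA: MIT Press.

Rafferty, A. N., Griffiths, T. L., & Klein, D. (2014). Analyzing the rate at which languages lose the influence of a common ancestor. *Cognitive Science*, *38*, 1406–1431.

Reali, F., & Griffiths, T. L. (2010). Words as alleles: Connecting language evolution with Bayesian learners to models of genetic drift. *Proceedings of the Royal Society B*, *277*, 429–436.

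Shumailov, I., Shumaylov, Z., Zhao, Y., Papernot, N., Anderson, R., & Gal, Y. (2024). AI models collapse when trained on recursively generated data. *Nature*, *631*, 755–759.

Solomonoff, R. J. (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, *24*, 422–432.
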